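\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\whole}{\mathsf{whole}}
\newcommand{\mrg}{\mathsf{merge}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newenvironment{pf}{\noindent\textit{Proof:}\ }{\hfill$\Box$\medskip}

\floatstyle{plain}
\newfloat{algorithm}{tbp}{alg}
\floatname{algorithm}{Algorithm}

\begin{document}

\begin{center}
\textbf{\Large Nested Reduced Isotonic Regression:\\[3pt]
Greedy Matches the Optimum with Twice the Steps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
A reduced isotonic regression is a best nondecreasing fit with at most $b$ steps.
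The optimal fits for different $b$ need not be nested, so greedy procedures that merge or split one step at a time cannot always find them.
We ask how many additional steps make up the entire difference.
For all data, all convex losses and all $b$, we show that greedy merging with $2b-1$ steps has no more error than the optimal $b$-step regression.
This holds even when the optimum cuts through pieces of the unrestricted isotonic regression, which merging never does.
For $L_2$ such a fit can be found in $\Theta(n)$ time, independent of $b$.
Greedy splitting needs $2b-2$ steps for $L_2$ and $3b-3$ for general convex losses.
None of these three bounds can be lowered, for any $b \geq 2$.
Further, for $L_1$ no nested sequence, however it is constructed, can guarantee a factor smaller than 2.
The $L_2$ bounds also apply to Ward's method and to greedy bisection for 1-dimensional $k$-means clustering.
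\medskip

\noindent
\textbf{Keywords}: reduced isotonic regression, step function, greedy algorithm, Monge property, hierarchical clustering, Ward's method

\section{Introduction}

Isotonic regression fits a nondecreasing, or \textit{isotonic}, function to ordered data.
Write \inter{i}{j} for the integers from $i$ through $j$.
Suppose each $i \in \inter{1}{n}$ has a convex loss $\ell_i:\mathbb{R}\to\mathbb{R}$, where $\ell_i(t)\to\infty$ as $|t|\to\infty$.
The \textit{error} of a function $g$ is
$$
\err(g)=\sum_{i=1}^n \ell_i(g(i)).
$$
The main example is $L_p$, $1 \leq p<\infty$, in which $\ell_i(t)=w_i|y_i-t|^p$ for values $y_i$ and positive weights $w_i$.
We omit the $p^\mathrm{th}$ root, which does not affect which of two fits is better.
A \textit{$b$-step reduced isotonic regression} has least error among isotonic functions with at most $b$ steps, and $\opt(b)$ denotes its error.
As in Hardwick and Stout~\cite{HS}, the steps of the unrestricted isotonic regression are called \textit{pieces}, and $m$ is their number.

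Hardwick and Stout compute $\opt(b)$ for $L_2$ in $\Theta(n+bm)$ time, and Chi and Lian~\cite{ChiLian} have recently solved the underlying path problem in $O(m\log m)$ time.
Often, though, $b$ is not known beforehand, or the data is to be viewed at several resolutions.
Then one wants each fit to refine the one before it, so that, say, fine risk categories are subdivisions of coarse ones.
Two greedy procedures provide this.
\textit{Greedy merging} starts with the pieces and always joins the two adjacent steps whose union raises the error least~\cite{HGL}.
For $L_2$ it is Ward's method~\cite{Ward} on the line.
\textit{Greedy splitting} starts with a single step and always makes the division between pieces that lowers the error most.
Ties may be broken in any way.

Hardwick and Stout point out two obstacles to such procedures.
The first is that optimal regressions are not nested: for the values 0, 2, 4, 6, 8, 10, the best 2-step $L_2$ fit uses triples and the best 3-step fit uses pairs.
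The second is that, outside of $L_2$, an optimal regression may have to \textit{cleave} a piece, placing parts of it in different steps.
Here we ask how many extra steps overcome both obstacles.

To be precise, a \textit{cut} is one of the $n-1$ positions between consecutive indices.
For a set $C$ of cuts, let $\err(C)$ be the least error of an isotonic function that changes only at cuts in $C$.
A \textit{nested sequence} is a chain $C_1\subset C_2\subset\cdots\subset C_n$ with $|C_s|=s-1$.
It \textit{needs $s$ steps to match $b$} if $s$ is the smallest number for which $\err(C_s)\leq\opt(b)$.

Earlier work on the greedy procedures mostly holds the number of steps fixed and compares the errors.
Haiminen, Gionis and Laasonen~\cite{HGL} conjectured that merging loses a factor of at most 2.
Gro{\ss}wendt, R\"oglin and Schmidt~\cite{GRS} proved that Ward's method on the line loses at most some constant factor.
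They charge each merge to a competing merge inside an optimal cluster, and note that these competitors may run out when $2b$ clusters remain.
Our analysis of merging starts from the same comparison.
For a loss based on mutual information, Bateni et al.~\cite{Bateni} showed that greedy splitting obtains about $1-1/e$ of the optimal decrease in error, and Har-Peled and Cheng~\cite{HPC} obtained $3/4$ for the related problem of covering points by intervals.

Extra steps have been allowed in other settings.
For histograms of arbitrary data, Acharya et al.~\cite{ADHLS} gave a different merging rule that uses $O(b)$ steps and has $L_2$ error within a constant factor of optimal.
Asking for no loss at all is what Chrobak et al.~\cite{CKNY} call size-competitiveness.
For $k$-medians they showed that the best factor is 4, or $e$ with randomization.
Their construction, a union of optimal solutions of geometrically increasing size, gives the same two factors for our problem, and we know of no better previous bound.

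In Section~\ref{sec:Upper} we show that greedy merging needs at most $2b-1$ steps for every convex loss, and that greedy splitting needs at most $2b-2$ for $L_2$ and $3b-3$ in general.
In Section~\ref{sec:Lower} we show that each bound is attained, and that for $L_1$ no nested sequence, even a random one, guarantees $(2-\epsilon)b$.
Thus the best factor valid for all convex losses is exactly 2, and greedy merging achieves it.

\section{Nested Approximation by Step Functions}\label{sec:Upper}

\subsection{Pieces}\label{sec:Pieces}

Fix an unrestricted isotonic regression $F$, with pieces $P_1,\ldots,P_m$ and values $v_1<\cdots<v_m$.
\textit{Boundary} $j$ is the cut between $P_j$ and $P_{j+1}$, and boundaries 0 and $m$ are the two ends of the data.
The \textit{excess} of a function on a piece is its error there minus that of $F$.

An isotonic function $g$ has nonnegative excess on every piece $P_r$.
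To see this, change $F$ on $P_r$ to $v_r+\epsilon(g-v_r)$.
For small $\epsilon>0$ the result is isotonic, so the error does not decrease, while by convexity the change in error is at most $\epsilon$ times the excess of $g$ on $P_r$.

In particular, the excess $h_r(t)$ of the constant $t$ on $P_r$ is convex, nonnegative, and 0 at $v_r$.
For $0\leq i\leq j\leq m$ let
$$
M(i,j)=\min_t \sum_{r=i+1}^{j}h_r(t),
$$
so that $M(i,i)=M(i,i+1)=0$.
For $i<j$ the minimum is attained in $[v_{i+1},v_j]$, and hence fitting groups of consecutive pieces separately gives an isotonic function.
Therefore a set $S\subseteq\inter{1}{m-1}$ of boundaries has
$\err(S)=\err(F)+E(S)$,
where $E(S)$ is the sum of $M(i,j)$ over consecutive members $i<j$ of $S\cup\{0,m\}$.

The algorithms of~\cite{HS} rest on the Monge property of isotonic data.
It holds for pieces under any convex loss:
\begin{equation}
M(i,j)+M(i',j')\;\leq\; M(i,j')+M(i',j) \qquad \mbox{for } i\leq i'\leq j\leq j'. \label{eqn:Monge}
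\end{equation}
If $i'=j$ this says that dividing a step cannot increase the error.
Otherwise let $s$ attain $M(i,j')$ and let $t\in[v_{i'+1},v_j]$ attain $M(i',j)$.
If $s\leq t$, use $s$ for $M(i,j)$ and $t$ for $M(i',j')$.
The only change from the right side is that the pieces in \inter{j+1}{j'} move from $s$ up to $t$, and since their values exceed $t$ their excess does not increase.
If $s>t$, use $t$ for $M(i,j)$ and $s$ for $M(i',j')$, and argue in the same way about the pieces in \inter{i+1}{i'}.

For $i<x<j$ let $D(i,x,j)=M(i,j)-M(i,x)-M(x,j)$, the amount saved by dividing at $x$ the step that runs from $i$ to $j$.
Applying~(\ref{eqn:Monge}) once on each side of $x$ shows that the saving grows with the step:
\begin{equation}
0\;\leq\; D(i',x,j')\;\leq\; D(i,x,j)\qquad\mbox{for } i\leq i'<x<j'\leq j. \label{eqn:D}
\end{equation}

Let $\whole(b)$ be the least error attainable with at most $b$ steps and no cleaved piece.
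For $L_2$, $\whole(b)=\opt(b)$~\cite{HGL}, but in general it can be larger~\cite{HS}.
The following is all that we need to know about regressions that cleave.

\begin{proposition}\label{prop:ranges}
For every $b$ there are nonempty ranges of boundaries $\inter{i_1}{j_1},\ldots,\inter{i_q}{j_q}$, $q\leq b$, with $i_1=0$, $j_q=m$ and $i_{a+1}\in\{j_a,\,j_a+1\}$, such that
$$
\sum_{a=1}^q M(i_a,j_a)\;\leq\;\opt(b)-\err(F).
$$
\end{proposition}
\begin{pf}
Let $g$ be an optimal $b$-step regression.
For each of its steps take the boundaries lying inside the step or at its ends, and ignore the step if there are none.
These ranges cover \inter{0}{m}, and successive ones share at most an endpoint.
If a step has range \inter{i}{j} then it contains $P_{i+1},\ldots,P_j$, so the excess of $g$ on these pieces is at least $M(i,j)$.
No piece is counted twice, and the excess on the uncounted pieces is nonnegative.
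\end{pf}

Let $\mrg(s)$ and $\spl(s)$ be the errors of the two greedy procedures when they have $s$ steps, where both equal $\err(F)$ for $s\geq m$.
The rest of this section proves

\begin{theorem}\label{thm:upper}
For all convex losses, all choices of $F$, and all $b\geq 2$,
$$
\mrg(2b-1)\leq\opt(b),\qquad \spl(2b-2)\leq\whole(b),\qquad \spl(3b-3)\leq\opt(b).
$$
For $L_2$, $\spl(2b-2)\leq\opt(b)$, and an isotonic function with at most $2b-1$ steps and error at most $\opt(b)$ can be found in $\Theta(n)$ time.
$\Box$
\end{theorem}

\subsection{Deletion Orders}\label{sec:Orders}

Suppose the boundaries in \inter{1}{m-1} are deleted one at a time, in any order, with 0 and $m$ never being deleted.
At a given moment, if $x$ survives and its nearest surviving neighbors are $i$ and $j$, let $\cost(x)=D(i,x,j)$.
Let $\cost(0)=\cost(m)=\infty$.
By~(\ref{eqn:D}), the cost of a survivor never decreases.
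Let $\lambda(x)$ be the cost of $x$ when it is deleted, and call its two neighbors at that time its \textit{parents}.

A set $T\subseteq\inter{1}{m-1}$ is \textit{closed} if the parents of its members all lie in $T\cup\{0,m\}$.
For closed $T$,
\begin{equation}
E(T)\;=\;M(0,m)-\sum_{x\in T}\lambda(x)\;=\sum_{x\in\inter{1}{m-1}\setminus T}\lambda(x). \label{eqn:closed}
\end{equation}
For the first equality, start from $\{0,m\}$ and insert the members of $T$ in the reverse of their deletion order.
When $x$ is inserted its parents are present and nothing lies between them, so $E$ drops by $\lambda(x)$.
For the second, apply the first to \inter{1}{m-1}, for which $E$ is 0.

\subsection{Using Merging}\label{sec:Merging}

Call a deletion order \textit{locally greedy} if each boundary, when deleted, costs no more than either of its neighbors.
Given such an order, let $T_k$ consist of the $k$ boundaries with largest $\lambda$, with ties going to the later deletion, or of all of \inter{1}{m-1} if $k\geq m-1$.
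A parent $z\neq 0,m$ of $x$ is deleted after $x$ and has $\lambda(z)\geq\lambda(x)$, so $T_k$ is closed.

Greedy merging is locally greedy.
Since it always deletes a cheapest boundary and costs never decrease, its $\lambda$ values are nondecreasing in time.
Thus for greedy merging $T_k$ is the set of the last $k$ survivors, and $\mrg(k+1)=\err(T_k)$.

The main observation is that the error of any one step pays for all but two of the deletions in its range, no matter what happens outside the range.

\begin{proposition}\label{prop:two}
For a locally greedy order and any $0\leq i<j\leq m$, the sum of $\lambda(x)$ over \inter{i}{j}, omitting the last two survivors of \inter{i}{j}, is at most $M(i,j)$.
\end{proposition}
\begin{pf}
When the survivors in \inter{i}{j} are $s_0<\cdots<s_r$, let
$$
\Phi=M(s_0,s_r)-\sum_{a=1}^r M(s_{a-1},s_a).
$$
Initially $\Phi=M(i,j)$, and $\Phi=0$ when two survivors remain.
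Deletions outside \inter{i}{j} do not change $\Phi$.
Hence it suffices to show that, while $r\geq2$, deleting $s_a$ lowers $\Phi$ by at least $\lambda(s_a)$.

If $0<a<r$ then the decrease is $D(s_{a-1},s_a,s_{a+1})=\lambda(s_a)$.
If $a=0$ then it is
$$
D(s_0,s_1,s_r)\;\geq\; D(s_0,s_1,s_2)\;=\;\cost(s_1)\;\geq\;\lambda(s_0),
$$
by~(\ref{eqn:D}) and the fact that the order is locally greedy.
The case $a=r$ is symmetric.
\end{pf}

\begin{proposition}\label{prop:merge}
For a locally greedy order and any $b\geq1$, $\err(T_{2b-2})\leq\opt(b)$.
\end{proposition}
\begin{pf}
In each range of Proposition~\ref{prop:ranges} mark the last two survivors, or the only member if there is just one.
At most $2b$ boundaries are marked.
These include 0 and $m$, so at most $2b-2$ are in \inter{1}{m-1}.
Every unmarked boundary lies in some range, so by Proposition~\ref{prop:two} the sum of $\lambda$ over the unmarked boundaries is at most $\opt(b)-\err(F)$.
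By~(\ref{eqn:closed}), $E(T_{2b-2})$ is the sum of all but the $2b-2$ largest $\lambda$ values, which is no greater.
\end{pf}

This proves the first inequality of Theorem~\ref{thm:upper}.
Since only neighbors were compared, there is no need to locate the cheapest boundary overall.
Algorithm~\ref{alg:local}, a 1-dimensional form of the nearest-neighbor chain method (see~\cite{Murtagh}), finds a locally greedy order by walking along the boundaries.

\begin{algorithm}
\begin{center}
\begin{minipage}{4.8in}
\sffamily
\begin{tabbing}
\hspace*{0.3in}\=\hspace*{0.3in}\=\kill
put $0,\ldots,m$ in a doubly linked list;\quad $x=1$\\
while the list has more than two members do\\
\>if $\cost(\mathsf{next}(x))<\cost(x)$ then $x=\mathsf{next}(x)$\\
\>else\\
\>\>$\lambda(x)=\cost(x)$;\quad $z=\mathsf{prev}(x)$;\quad delete $x$\\
\>\>if $z=0$ or $\mathsf{prev}(z)=0$ then $x=\mathsf{next}(0)$ else $x=\mathsf{prev}(z)$\\
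end while\\
select $T_{2b-2}$ and fit a constant to each resulting step
\end{tabbing}
\end{minipage}
\end{center}
\caption{At most $2b-1$ steps, with error at most $\opt(b)$}\label{alg:local}
\hrulefill
\end{algorithm}

At the start of each iteration the costs strictly decrease along the list from 0 through $x$.
An advance preserves this, and so does a deletion, since it only changes the costs of the two neighbors.
Hence the order is locally greedy.
The position of $x$ in the list rises by 1 at an advance, falls by at most 2 at a deletion, and is the same at the last deletion as at the start.
Thus there are at most $2m$ advances and $O(m)$ evaluations of $M$.
For $L_2$, pooling adjacent violators~\cite{Ayer} finds the pieces in linear time, prefix sums give each value of $M$ in constant time, and selection is linear, for a total of $\Theta(n)$.

\subsection{Using Splitting}\label{sec:Splitting}

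Run greedy splitting until every boundary has been inserted, and let $S_k$ be the first $k$ insertions (all of them if $k\geq m-1$).
The reverse of this run is a deletion order.
In it, $\lambda(x)$ is the amount saved when $x$ was inserted, and the parents of $x$ are the ends of the step that $x$ divided.
By~(\ref{eqn:D}) the saving offered by a boundary never grows as others are inserted, so $S_k$ has the $k$ largest $\lambda$ values.
By~(\ref{eqn:closed}),
\begin{equation}
E(S_k)\leq E(T)\qquad\mbox{for every closed $T$ with } |T|\leq k. \label{eqn:bestfirst}
\end{equation}

A \textit{run} of a set $O$ of boundaries is a maximal subset of consecutive integers.
If $O$ has $\rho\geq1$ runs let $\tau(O)=|O|+\rho-1$, and let $\tau(\emptyset)=0$.

\begin{proposition}\label{prop:split}
For every $O\subseteq\inter{1}{m-1}$, $E(S_{\tau(O)})\leq E(O)$.
\end{proposition}
\begin{pf}
Consider any step, from $i$ to $j$, that occurs during the splitting, and define $E_{ij}$ as $E$ was defined but with ends $i$ and $j$.
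We show by induction on $j-i$ that for every $O\subseteq\inter{i+1}{j-1}$ there is a $T\subseteq\inter{i+1}{j-1}$ whose members have their parents in $T\cup\{i,j\}$, with $|T|\leq\tau(O)$ and $E_{ij}(T)\leq E_{ij}(O)$.
The proposition then follows from~(\ref{eqn:bestfirst}).

If $O$ is empty take $T=\emptyset$.
Otherwise let $s$ be the boundary at which the step is divided.
We first put $s$ into $O$ without increasing $E_{ij}$.
If $\min O\leq s\leq\max O$, simply include it.
If $s<x=\min O$, we use the usual uncrossing of Monge paths (as in~\cite{AST}).
Let $x'$ follow $x$ in $O\cup\{j\}$.
The greedy choice of $s$, and~(\ref{eqn:Monge}), give
\begin{eqnarray*}
M(i,s)+M(s,j) &\leq& M(i,x)+M(x,j),\\
M(s,x')+M(x,j) &\leq& M(s,j)+M(x,x').
\end{eqnarray*}
Adding these gives $M(i,s)+M(s,x')\leq M(i,x)+M(x,x')$, so we may replace $x$ by $s$.
Similarly, if $s>\max O$ we replace $\max O$ by $s$.

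Let $O_L$ and $O_R$ be the parts of the resulting set strictly to the left and right of $s$.
Apply the inductive hypothesis to them to get $T_L$ and $T_R$, and let $T=T_L\cup\{s\}\cup T_R$.
It remains to check that $\tau(O_L)+\tau(O_R)\leq\tau(O)-1$, where $O$ is the original set.
\begin{itemize}
\item If one part is empty, the other is $O$ with its least or greatest member removed. This lowers $\tau$ by at least 1.
\item If neither is empty and $s\notin O$, their sizes total $|O|$ and their runs total $\rho$.
\item If neither is empty and $s\in O$, their sizes total $|O|-1$ and their runs total at most $\rho+1$.
\end{itemize}
In the last two cases $\tau(O_L)+\tau(O_R)\leq|O|+\rho-2$, as required.
\end{pf}

If $O$ attains $\whole(b)$ then $|O|\leq b-1$, so $\tau(O)\leq 2b-3$ and $\spl(2b-2)\leq\whole(b)$.
To compare with $\opt(b)$, take the ranges of Proposition~\ref{prop:ranges} and let $O$ be the union of the sets $\{j_a,i_{a+1}\}$, with 0 and $m$ removed.
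Since $M(j,j+1)=0$, we have $E(O)=\sum_a M(i_a,j_a)$.
This $O$ has at most $2b-2$ members and $b-1$ runs, so $\tau(O)\leq3b-4$ and $\spl(3b-3)\leq\opt(b)$.
This completes the proof of Theorem~\ref{thm:upper}.

\section{Lower Bounds}\label{sec:Lower}

\subsection{Isotonic Data}\label{sec:IsoLower}

When the values are strictly increasing each point is a piece, so cleaving plays no role.
Even then, greedy splitting can be arbitrarily bad until it reaches $2b-2$ steps.
In particular, for $b\geq3$ there is no bound on $\spl(b)/\opt(b)$.

\begin{proposition}\label{prop:splitlower}
For every $1\leq p<\infty$, $b\geq2$ and $\epsilon>0$ there are isotonic weighted values whose $L_p$ errors satisfy $\opt(b)<\epsilon$ and $\spl(2b-3)\geq2^{1-p}$.
\end{proposition}
\begin{pf}
Use the $2b-2$ values
$$
0<u_1<u_1'<\cdots<u_{b-2}<u_{b-2}'<u_{b-1},
$$
where $u_1=1$, $u_j'=u_j+\epsilon_j$ and $u_{j+1}=u_j+u_j'$.
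The value 0 has weight $w_0$, and $u_j$ and $u_j'$ have weight $w_j$.
All weights will be at least 1, with $w_1=1$.
Let $X_j$ be the values up through $u_{j+1}$.

If $X_j$ is divided into two steps and $w_0,w_{j+1}\to\infty$, the error tends to that of fitting 0 on the left and $u_{j+1}$ on the right.
For $j\geq1$ this limit is uniquely minimized by dividing at $u_{j+1}/2$, which lies between $u_j$ and $u_j'$.
For $j=1,\ldots,b-2$ in turn, choose $\epsilon_j>0$ with $w_j\epsilon_j^p<\epsilon/b$, and then choose $w_{j+1}$ so large that this division is the unique best one for all large $w_0$.
Choose $w_0$ last.

Greedy splitting now divides each $X_j$, $j\geq1$, into $X_{j-1}$ and $\{u_j',u_{j+1}\}$.
When there are $2b-3$ steps one of them has two points, and it must be $X_0$ or some $\{u_j',u_{j+1}\}$.
Its values differ by at least 1, so its error is at least $2^{1-p}$.
The $b$-step function with values $0,u_1,\ldots,u_{b-1}$ has error $\sum_j w_j\epsilon_j^p<\epsilon$.
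\end{pf}

For $L_2$, every nested sequence may need a constant fraction of extra steps, and greedy merging may need nearly as many as Theorem~\ref{thm:upper} allows.
Both facts come from repeating a four-point configuration used in the lower bound of~\cite{GRS}.

\begin{proposition}\label{prop:L2lower}
Let $k\geq1$. For $L_2$ there are isotonic weighted values on which greedy merging needs at least $(2\sqrt2-1)k+1$ steps to match $k+1$.
There are also isotonic weighted values on which every nested sequence needs at least $\frac{39}{32}(b-1)+1$ steps to match $b$, for $b=k+1$ or for $b=2k+1$.
\end{proposition}
\begin{pf}
Give the values $0,2,\ldots,2k$ weight $W$, and the values $2j-1\pm z$, $j\in\inter{1}{k}$, weight 1, where $0<z<\sqrt2-1$.
Between successive heavy values there is a \textit{cell} of three cuts, a center and two sides.
As $W\to\infty$ the error of a set of cuts tends to a sum over the cells, where a cell contributes
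$$
\begin{array}{l|cccccc}
\mbox{cuts used} & \mbox{none} & \mbox{center} & \mbox{one side} & \mbox{both sides} & \mbox{center, one side} & \mbox{all}\\ \hline
\mbox{error} & \infty & 2(1-z)^2 & 2+2z^2 & 2z^2 & (1-z)^2 & 0
\end{array}
$$
There are finitely many sets of cuts, so every strict inequality between these limits holds for large $W$.

Since $2z^2<(1-z)^2$, greedy merging first deletes the $k$ centers, and each of its next $k$ deletions costs 2 in the limit.
Thus $\mrg(2k+1-r)$ tends to $2z^2k+2r$ for $r\in\inter{0}{k}$, while $\opt(k+1)\leq2(1-z)^2k$.
The former is larger when $r>(1-2z)k$.
Taking $r$ to be the least integer above $(3-2\sqrt2)k$, and $z$ close to $\sqrt2-1$, proves the first claim.

For the second let $z=1/4$ and measure error in units of $1/16$, so that the finite entries of the table are 18, 34, 2, 9, 0.
Let $Q\subseteq Q'$ be the first members of the sequence that match $k+1$ and $2k+1$.
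Their limiting errors are at most $18k$ and $2k$.
Let $\theta k$ be the number of centers in $Q$.
For a cell with $c$ cuts and error $e$, the quantity $c+(e-18)/32$ is at least 1, and is at least $3/2$ if the center is not used.
The quantity $c+(e-2)/9$ is at least 2, and is $25/9$ if the center is used.
Summing the first for $Q$ and the second for $Q'$ gives
$$
|Q|\geq(3/2-\theta/2)k,\qquad |Q'|\geq(2+7\theta/9)k.
$$
If $\theta\leq9/16$ then $|Q|\geq\frac{39}{32}k$, and otherwise $|Q'|\geq\frac{39}{32}\cdot2k$.
\end{pf}

\subsection{Arbitrary Data}\label{sec:ArbLower}

For $L_1$, one cut inside a piece can do almost as much as two cuts at its ends.
Fix $H>0$ and $0<\eta<1$.
For $v\in[0,H]$, the \textit{block} $B(v,w)$ consists of the four values $v,\,0,\,H,\,v$ with weights $(1+\eta)w,\,w,\,w,\,(1+\eta)w$.
Our data will be a sequence of blocks with strictly increasing $v$.
Only functions with values in $[0,H]$ need be considered, since truncating to this interval adds neither cuts nor error.

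Suppose a function has values $g_1\leq g_2\leq g_3\leq g_4$ on $B(v,w)$.
Then $|g_1-v|+g_2\geq v+2\max\{g_1-v,0\}$ and $H-g_3+|g_4-v|\geq H-v+2\max\{v-g_4,0\}$.
Hence its $L_1$ error on the block exceeds $wH$ by at least
\begin{equation}
2w\cdot\mathrm{dist}(v,[g_1,g_4])\;+\;\eta w\,\bigl(|g_1-v|+|g_4-v|\bigr), \label{eqn:block}
\end{equation}
with equality if $g_1=g_2$ and $g_3=g_4$.
It follows that the isotonic regression is unique, that its pieces are the blocks, and that~(\ref{eqn:block}) is a lower bound on the excess.
A constant $t$ has excess $2(1+\eta)w|t-v|$.
In contrast, a function with a single jump in the middle of the block, from $g_1\leq v$ to $g_4\geq v$, has excess only $\eta w(g_4-g_1)$.

\begin{proposition}\label{prop:L1lower}
For $L_1$ and every $b\geq2$ there are weighted values with $\whole(2b-2)>\opt(b)$, and hence $\mrg(2b-2)>\opt(b)$.
There are also weighted values with $\spl(3b-4)>\opt(b)$.
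\end{proposition}
\begin{pf}
For the first claim let $H=2b-2$ and $\eta=1/(2H)$, and use $B(v,1)$ for $v\in\inter{0}{H}$.
Cutting each odd block in the middle and using the values $0,2,\ldots,H$ gives $b$ steps with total excess $\eta H=1/2$.
With $2b-2$ steps and no cleaving, two blocks share a step and the excess is at least 2.

For the second, carry out the construction of Proposition~\ref{prop:splitlower} with $p=1$ and $\epsilon=1/8$, but include an extra value of weight 1 midway between 0 and $u_1$, and one midway between each $u_j'$ and $u_{j+1}$.
The same limit shows that the weights can be chosen so that each $X_j$, $j\geq1$, is divided between $u_j$ and $u_j'$.
Let $H=u_{b-1}$ and $\eta=1/(2H)$, and replace each value $v$ of weight $w$ by $B(v,w)$.
This multiplies $M$ by $2(1+\eta)$ and so does not affect the splitting.

There are $3b-3$ pieces.
With $3b-4$ steps two of them share a step, and they are not a pair $u_j,u_j'$.
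Their values therefore differ by at least $1/2$, so the excess is at least 1.
On the other hand, cutting each extra block in the middle and using the values $0,u_1,\ldots,u_{b-1}$ gives $b$ steps with excess at most $2(1+\eta)\epsilon+\eta H<1$.
\end{pf}

Thus for $L_1$ the worst case of greedy merging is the same as that of the best method that keeps the pieces intact, even one that solves each $b$ separately.
One might hope to do better with a nested sequence that cleaves.
However, a cut that is efficient at one resolution can be useless at the next, and a nested sequence has to keep it.

\begin{theorem}\label{thm:lower}
For $L_1$ and every integer $r\geq2$ there are weighted values on which every nested sequence needs at least $(2-3/r)\,b$ steps to match $b$, for some $b>2^r$.
The same holds for the expected number of steps of a random nested sequence.
\end{theorem}
\begin{pf}
Let $h=2r$, $H=2^{h+1}$ and $\eta=1/(5H^2)$.
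An integer $v\in\inter{1}{H-1}$ has \textit{depth} $d\in\inter{0}{h}$ if it is an odd multiple of $2^{h-d}$, so there are $2^d$ integers of depth $d$.
Give 0 and $H$ depth $-1$.
The data consists of the blocks $B(v,\eta^{\mathrm{depth}(v)})$, $v\in\inter{0}{H}$.

Fix $d\in\inter{0}{h}$ and cut each block of depth $d$ in the middle.
Each of the $2^d+1$ resulting steps contains exactly one block of smaller depth, and we give the step that block's value.
The excess is 0 on blocks of smaller depth and at most $2H\eta^{d+1}$ on each of the others.
Hence
\begin{equation}
\opt(2^d+1)-\err(F)\;\leq\;2H^2\eta^{d+1}\;<\;\eta^d/2. \label{eqn:level}
\end{equation}

Let $Q_d$ be the first member of the nested sequence with error at most $\opt(2^d+1)$, so that $Q_0\subseteq\cdots\subseteq Q_h$, and let $g$ attain $\err(Q_d)$.
By~(\ref{eqn:block}) and~(\ref{eqn:level}), $|g-v|<1/2$ throughout every block $v$ of depth less than $d$, and also throughout every block $v$ of depth $d$ that $Q_d$ does not cleave.

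For $v$ of depth $d$, the blocks $v-2^{h-d}$ and $v+2^{h-d}$ have smaller depth.
The \textit{zone} of $v$ is the set of cuts between the last point of the former and the first point of the latter.
If $Q_d$ cleaves block $v$ then it has at least one cut in this zone.
Otherwise it has at least two, since $g$ must rise on each side of the block.
These $2^d$ zones are disjoint, and none contains a cut interior to a block of smaller depth.

Let $n_d$ be the number of blocks of depth $d$ cleaved by $Q_d$, and let $s_d=n_0+\cdots+n_d$.
Since the sequence is nested, $Q_d$ has at least $s_{d-1}$ cuts outside the zones.
Therefore, for $d\geq1$,
$$
|Q_d|\;\geq\; s_{d-1}+n_d+2(2^d-n_d)\;=\;2^{d+1}+2s_{d-1}-s_d .
$$
After dividing by $2^d$ the last two terms telescope.
As $s_h<2^{h+1}$,
$$
\sum_{d=r+1}^{h}\frac{|Q_d|}{2^d}\;\geq\;2r+\frac{s_r}{2^r}-\frac{s_h}{2^h}\;>\;2r-2.
$$
Thus $|Q_d|\geq(2-2/r)2^d$ for some $d>r$.
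For a random sequence, taking expectations of the sum gives the same bound on the expected size of some $Q_d$.
For $b=2^d+1$ the number of steps is then at least $(2-2/r)(b-1)+1\geq(2-3/r)\,b$.
\end{pf}

\section{Final Comments}\label{sec:Final}

Greedy merging is usually run until some criterion is met, and Theorem~\ref{thm:upper} gives guarantees for two common criteria.
If one stops just before the error exceeds a tolerance, the result has at most $2b-1$ steps, where $b$ is the fewest with which any isotonic function meets the tolerance.
If one stops when every merge costs more than $c\geq0$, with $s$ steps remaining, then for every $b$
$$
\mrg(s)+c(s-1)\;=\;\err(F)+\sum_x\min\{\lambda(x),c\}\;\leq\;\opt(b)+2c(b-1).
$$
The inequality comes from using $c$ for the members of $T_{2b-2}$ and $\lambda(x)$ for the rest.
A single run also brackets every optimal error, since $\mrg(2b-1)\leq\opt(b)\leq\mrg(b)$.

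For sorted data, $L_2$ reduced isotonic regression is 1-dimensional $k$-means clustering~\cite{HS}.
Hence on the line Ward's method with $2k-1$ clusters, and for $k\geq2$ greedy bisection with $2k-2$, cost no more than the optimal $k$ clusters.
The $L_2$ results also extend to any partial order, with steps meaning distinct values and pieces meaning the level sets of $F$.
In the weighted norm every isotonic $g$ satisfies $\|y-g\|^2\geq\|y-F\|^2+\|F-g\|^2$, with equality when $g$ is constant on the level sets of $F$~\cite{RWD}.
Rounding $F$ to the nearest value of $g$ therefore gives a fit at least as good as $g$, and the problem reduces to clustering the values of $F$.

The comparisons with $\whole(b)$ use nothing about $M$ other than~(\ref{eqn:Monge}) and $M(i,i)=M(i,i+1)=0$, so they apply to other Monge problems.
One is choosing $k$ points to hit the greatest weight of intervals~\cite{BrankHocevar}.
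There $M(i,j)$ is the weight of the intervals lying strictly between candidate points $i$ and $j$, where every interval is assumed to contain a candidate, and the first $2k-1$ greedy choices hit as much weight as the best $k$ points.
Another is quantizing the output of a binary-input channel, where optimal quantizers pool outputs that are consecutive in likelihood ratio~\cite{KurkoskiYagi} and the information lost is Monge~\cite{IwataOzawa}.
Kartowsky and Tal~\cite{KartowskyTal} showed that greedy merging has the best possible worst-case rate of decay.
Our bound holds channel by channel: with $2b-1$ outputs, merging retains as much mutual information as the best quantizer with $b$ outputs.

Finally, we have not determined the best factor for each individual loss.
For $L_1$ it is 2.
For $L_2$ it is exactly 2 for greedy splitting, but we have only shown that it lies between $2\sqrt2-1$ and 2 for greedy merging, and between $39/32$ and 2 for the best nested sequence.

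\end{document}
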